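# Decentralized Thompson Sampling by Copying the Most Informed Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who play the same $K$-armed Bernoulli bandit and merge posteriors with their neighbors after every round. Lalitha and Goldsmith obtained the centralized regret constant for Thompson Sampling by averaging log-posteriors and raising every likelihood to the power $N$. We ask whether any merge rule achieves this with ordinary Bayes updates. The two classical averaging rules fail: logarithmic pooling gains nothing over isolation, and linear pooling can be worse than isolation by a factor of order $N$. A rule that does no averaging succeeds. For each arm, an agent copies the neighboring posterior built from the most observations and discards the others. With a Gaussian prior on the log-odds, the regret of every agent is then asymptotically $1/N$ times the Lai–Robbins bound. The algorithm sends three numbers per arm and uses neither the number of agents nor a communication matrix. The guarantee holds on directed, time-varying networks with unreliable links. The main step shows that the selection bias caused by copying costs only a subexponential factor in deviation probabilities.

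## I. Introduction

When $N$ agents face the same multi-armed bandit (MAB), they can divide the cost of exploration. An isolated agent pays regret $C(\mu)\log T$, where $C(\mu)$ is the Lai–Robbins constant [2]. Perfect cooperation reduces this to $C(\mu)\log T/N$ per agent.

Lalitha and Goldsmith [1] reach the cooperative value with agents that store and exchange only posteriors. Each agent runs Thompson Sampling and averages its neighbors' log-posteriors with doubly stochastic weights. Averaging dilutes an observation to weight $1/N$, so the local update counts it $N$ times. The agents must therefore know the size of the network, and must keep the weights balanced when links fail.

We ask whether this correction is necessary. *Is there a rule for merging posteriors under which agents that count each observation once attain the centralized regret?*

We show that it suffices to copy, arm by arm, the posterior of the most informed neighbor. This rule discards most of the data, but almost all of the loss concerns the best arm. Thompson Sampling plays a suboptimal arm at rare random times, so each such observation usually reaches the whole network before the next is made.

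The difficulty is that the surviving observations are biased. Suppose two distant agents play the same arm and only one succeeds. That agent is more likely to play the arm again, and its posterior may then displace the other. Since the optimal constant leaves no slack in the relevant large-deviation exponent, this bias must be controlled sharply.

### A. Contributions

- We prove that copying the most informed neighbor gives **each** agent the regret constant $C(\mu)/N$ (Theorem 1). The algorithm has no parameter that depends on the network or the horizon.
- The result needs only a bounded expected flooding time. It covers gossip and random link failures, which [1] treats by simulation, as well as one-way links.
- We prove that the surviving data obey the Chernoff bound for independent samples, up to a factor $e^{o(n)}$ (Lemma 2).
- We prove that with ordinary Bayes updates, logarithmic and linear pooling cannot beat the single-agent constant, and linear pooling can lose a further factor of order $N$ (Theorem 2).

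### B. Related Work

The consensus algorithms of Landgren et al. [3] and Martínez-Rubio et al. [4], like those of [1], use doubly stochastic weights and the value of $N$ or an estimate of it.

The closest result without global information is due to Zhu et al. [5]. On a fixed undirected graph, their KL-UCB algorithm has a regret constant of at most $3(1+\varsigma)C(\mu)/(2|\mathcal N(i)|)$ for agent $i$, where $\mathcal N(i)$ is its neighborhood and $\varsigma>0$ is a tuning parameter. They propagate maxima of play counts, but still average reward estimates.

Wang et al. [6] attain the optimal total regret on a fixed graph by electing a leader who does the exploration. Barnea et al. [7] obtain individual regret of the optimal order on a fixed graph, using either messages that grow with $N$ or global information about the graph. Makridis and Charalambous [8] prove logarithmic regret on directed networks with restricted access to arms.

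Linear pooling in social learning goes back to Jadbabaie et al. [9], whose log-belief potential we use for Theorem 2. Kayaalp et al. [10] compare linear and logarithmic pooling for passive observers.

Keeping the better informed estimate is an old idea. Covariance intersection [11] reduces to it for scalar estimates, and related merge rules appear in gossip learning [12]. It is also the longest-chain rule of Nakamoto [13], and our use of quiet periods to force agreement follows the convergence opportunities of Pass et al. [14]. We know of no earlier regret analysis of this rule.

Our regret decomposition follows Agrawal and Goyal [15]. A single-agent counterpart of estimate (8) below appears in [16]. The benefit of randomization under delayed feedback was observed by Chapelle and Li [17].

*Notation:* We write $[N]=\{1,\dots,N\}$ and $p_\theta(y)=\theta^y(1-\theta)^{1-y}$. The Bernoulli KL divergence is $d(x,y)$, and $d^+(x,y)=d(x,y)\mathbf 1\{x<y\}$. Total variation distance is $\mathrm{TV}$. We set $s/n=0$ when $n=0$.

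## II. Problem Formulation

The arms have unknown means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$ and gaps $\Delta_k=\mu_1-\mu_k$. The rewards $Y^{(i)}_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$ are independent. In round $t$, agent $i$ plays an arm $A^{(i)}_t$ and observes its reward $Y^{(i)}_t$. Define

$$R_i(T)=\mathbb E\sum_{t=1}^T\Delta_{A^{(i)}_t},\qquad R(T)=\frac1N\sum_{i=1}^NR_i(T),\qquad C(\mu)=\sum_{k=2}^K\frac{\Delta_k}{d(\mu_k,\mu_1)}.$$

After playing, each agent broadcasts a message. A directed graph $G_t$ specifies the set $\mathcal N_t(i)\ni i$ of agents whose messages reach $i$. The graph sequence may be random, but is independent of the rewards and of the agents' random draws. A sender need not know who heard it.

The *flooding time* $\phi_t$ is the least $r\ge1$ such that, for all $i,j$, there is a sequence $j=v_0,\dots,v_r=i$ with $v_{u-1}\in\mathcal N_{t+u-1}(v_u)$ for every $u\in[r]$.

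**Assumption 1.** There is $D<\infty$ such that $\mathbb E[\phi_t\mid G_1,\dots,G_{t-1}]\le D$ for all $t$.

This holds for every fixed strongly connected graph. It also holds for i.i.d. graphs whose links of positive probability form a strongly connected graph. The agents know none of $N$, $D$ and $T$.

## III. Decentralized Bayesian MAB Algorithms

### A. Merging by Averaging

In the framework of [1], agent $i$ holds a density $q^{(i)}_{k,t}$ for each arm, starting from a common prior. It draws a sample from each density and plays the arm with the largest sample. It multiplies that arm's density by $p_\theta(Y^{(i)}_t)^\eta$ and normalizes. Denote the resulting densities by $\tilde q^{(i)}_{k,t}$. For a doubly stochastic matrix $W$, the logarithmic and linear pools are

$$q^{(i)}_{k,t+1}\propto\prod_j\big(\tilde q^{(j)}_{k,t}\big)^{W_{ij}}\qquad\text{and}\qquad q^{(i)}_{k,t+1}=\sum_jW_{ij}\,\tilde q^{(j)}_{k,t}.\tag{1}$$

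The algorithm of [1] uses the logarithmic pool with $\eta=N$. We take $\eta=1$ throughout.

### B. Merging by Copying

We put all the weight in (1) on the neighbor whose posterior for the arm contains the most observations. A posterior is then described by its number of observations $n$ and of successes $s$:

$$Q_{n,s}(d\theta)\propto\theta^s(1-\theta)^{n-s}\pi_n(\theta)\,d\theta .$$

Our results hold for either of two samplers.

- **(S1)** The prior $\pi_n$ is fixed, and makes $\log\frac{\theta}{1-\theta}$ standard normal. This is exact Thompson Sampling.
- **(S2)** The prior $\pi_n$ is $\mathrm{Beta}(a_n,a_n)$ with $a_n=1+\log(1+n)$. This gives the conjugate form $Q_{n,s}=\mathrm{Beta}(s+a_n,\,n-s+a_n)$.

> **Algorithm 1: Thompson Sampling with copying (agent $i$)**
>
> **Initialize:** Draw a label $\ell_i$ uniformly from $(0,1)$. For each arm, hold the record $(n,\ell,s)=(0,0,0)$.
>
> **For** $t=1,2,\dots$
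> 1. For each arm $k$, independently draw $\theta^{(i)}_{k,t}\sim Q_{n,s}$, using that arm's record.
> 2. Play $A^{(i)}_t=\arg\max_k\theta^{(i)}_{k,t}$ and observe $Y^{(i)}_t$.
> 3. Replace the played arm's record $(n,\ell,s)$ by $(n+1,\ell_i,s+Y^{(i)}_t)$.
> 4. Broadcast the $K$ records.
> 5. For each arm, among the records sent by $\mathcal N_t(i)$, keep the one with the lexicographically largest $(n,\ell)$.

The labels only break ties, and any distinct identifiers can replace them. Step 5 never looks at $s$. We use the following properties of the samplers, proved in Appendix D.

**Lemma 1.** *Fix $\delta>0$, $y\in(0,1)$ and a compact interval $J\subset(0,1)$. For either sampler there is $c<\infty$ such that (a)–(d) hold for all $0\le s\le n$.*

*(a) $Q_{n,s}(B)\le c\exp\big(\delta n-n\inf_{\theta\in B}d(s/n,\theta)\big)$ for every nonempty interval $B\subset(0,1)$.*

*(b) $Q_{n,s}(\theta>y)\ge c^{-1}\exp\big(-\delta n-n\,d^+(s/n,y)\big)$.*

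*(c) If $n\ge2$ and $s/n\in J$, then $Q_{n,s}(|\theta-s/n|>u)\le n^ce^{-2nu^2}$ for all $u>0$.*

*(d) The function $u\mapsto\log Q_{n,s}(\theta>u)$ is $c(n+1)$-Lipschitz on $J$.*

*(e) Moreover, $\kappa_n:=\sup_{h\ge n}\max_{s<h}\mathrm{TV}(Q_{h,s},Q_{h,s+1})\to0$ as $n\to\infty$.*

## IV. Regret Analysis

**Theorem 1.** *Let Assumption 1 hold, and let the agents run Algorithm 1 with (S1) or (S2). For every $\epsilon>0$ there is $M=M(\epsilon,\mu,N,D)$ such that*

$$R(T)\le(1+\epsilon)\frac{C(\mu)}{N}\log T+M\qquad\text{for all }T.\tag{2}$$

*Moreover, every agent $i$ satisfies*

$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=\frac{C(\mu)}{N}.\tag{3}$$

**Remark 1 (Optimality).** By Fact 1 in Appendix E, a uniformly good central controller that sees all rewards immediately cannot improve on the average constant $C(\mu)/N$. Algorithm 1 attains it at every agent, whatever that agent's position in the network.

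*Proof sketch:* Rewards can affect which record survives only while agents hold different records. Such disagreement ends within a flooding time of the last play of the arm. During these few rounds, Lemma 1(e) makes the actions nearly independent of the disputed rewards. This yields the Chernoff exponent for every record. We deduce that all but finitely many plays of a suboptimal arm extend a record that everyone holds. Finally, all agents are asymptotically equally likely to make the next such play. The full proof is in Appendices A–D.

**Theorem 2.** *Consider the algorithms of Section III-A with $\eta=1$, and with either the uniform prior or the prior of (S1).*

*(a) For either pool and every doubly stochastic $W$,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C(\mu).$$

*(b) For the linear pool on the complete graph, with $W_{ij}=1/N$,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge N\sum_{k=2}^K\frac{\mu_k(1-\mu_1)}{\Delta_k}.$$

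Theorem 2 is proved in Appendix B. With the graph, prior and local update fixed, the merge rule alone can thus change the regret constant by a factor of order at least $N^2$.

**Remark 2 (Comparison with previous work).** Relative to [1], Theorem 1 removes the knowledge of $N$, the doubly stochastic weights and the fixed undirected graph. It also controls each agent's regret. Relative to [5], it raises the guaranteed gain over isolation from about $2|\mathcal N(i)|/3$ to $N$. On a cycle, this is an improvement from $2$ to $N$.

**Remark 3 (Role of randomization).** Suppose the arm is instead a deterministic function of $t$ and the pairs $(n,s)$, as in Bayes-UCB with a fixed tie-breaking order. On the complete graph, all agents then hold the same records and play the same arm. Only the reward of the agent with the largest label survives. Each agent therefore has exactly its single-agent regret, and copying gives no gain.

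**Remark 4 (Limitations).** We do not quantify $M$, which may be large. A record gains at most one observation per round, so we claim no speedup when $T$ is comparable to $\Delta_2^{-2}$. Theorem 1 does not cover the fixed uniform prior, for which Lemma 1(e) fails at $s=0$.

## V. Conclusion and Future Work

Agents who exchange only posteriors can divide the cost of exploration optimally without knowing how many they are. Copying the most informed neighbor achieves this with ordinary Bayes updates, while the two classical pools do not. It remains open whether Theorem 1 holds for the uniform prior, how $M$ depends on $N$ and $D$, and whether an equally simple rule can also use all observations at short horizons.

## Appendix

### A. Preliminaries

Let $\mathcal F_t$ be the history of the network before round $t$, including the labels. A *slot* is a pair $(t,i)$, and slots are ordered lexicographically. Constants $c$ may change from line to line, but do not depend on $n$, $s$, $t$ or $T$.

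A record $(n,\ell,s)$ has *length* $n$ and *rank* $(n,\ell)$. Step 3 *creates* a child of the record it replaces, and copies count as the same record. The *lineage* of a record consists of itself and its ancestors. A lineage gains at most one record per round, and $s$ is the sum of the rewards along it. A play is *from length $n$* if the agent's record of the played arm had length $n$.

The following hold for each arm.

- **(P1)** An agent's rank never decreases, so it creates at most one record of each length. There are thus at most $N$ records of each length, and distinct records have distinct ranks.
- **(P2)** If a record is broadcast in round $t$, then from the start of round $t+\phi_t$ every agent holds a record of at least that rank.
- **(P3)** Ranks and lineages are determined by the labels, the graphs and the set of slots in which the arm is played.

Suppose $\tau$ is a random round and the event $\{\tau=t\}$ is determined before $G_t$ is used. Assumption 1 and the independence of the graphs from the other randomness give $\mathbb E[\phi_\tau;\tau<\infty]\le D$. The same bound holds conditionally on any earlier history.

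### B. Main Proofs

Call a play of arm $k$ from length $n$ *orderly* if all agents started the round with a record of arm $k$ of length $n$, and it is the first play of arm $k$ in that round. There is at most one orderly play from each length. Let $E^{(i)}_{k,n}$ be the event that agent $i$ makes it.

**Lemma 2.** *For every $\delta>0$ there is $c=c(\delta,\mu,N,D)$ such that, for all $k,n,s$,*
$$\mathsf P\big(\text{arm $k$ ever has a record }(n,\cdot,s)\big)\le c\,e^{\delta n-n\,d(s/n,\mu_k)}.$$

By Pinsker's inequality, it follows that for every $\epsilon>0$,

$$\sum_n\mathsf P\big(\text{arm $k$ has a record $(n,\cdot,s)$ with }|s/n-\mu_k|>\epsilon\big)<\infty.\tag{4}$$

**Lemma 3.** *Let $k\ge2$ and $0<r<d(\mu_k,\mu_1)$. Exclude the orderly plays from lengths $n<(\log T)/r$. The expected number of remaining plays of arm $k$ up to round $T$ is at most a constant $M'=M'(r,\mu,N,D)$.*

**Lemma 4.** *For every $k\ge2$ and $i\in[N]$, $\limsup_{n\to\infty}\mathsf P(E^{(i)}_{k,n})\le1/N$.*

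#### 1) Proof of Theorem 1

Let $n^{(i)}_k(T)$ count agent $i$'s plays of arm $k$ up to round $T$, and let $n_k(T)=\sum_in^{(i)}_k(T)$. Lemma 3 gives

$$\mathbb E\,n_k(T)\le\frac{\log T}{r}+1+M',\qquad \mathbb E\,n^{(i)}_k(T)\le M'+\sum_{n<(\log T)/r}\mathsf P(E^{(i)}_{k,n}).$$

The first bound with $r=d(\mu_k,\mu_1)/(1+\epsilon)$ proves (2). The second bound and Lemma 4, with $r\uparrow d(\mu_k,\mu_1)$, give $\limsup R_i(T)/\log T\le C(\mu)/N$ for every $i$.

Read slot by slot, the network is a single randomized policy making $NT$ plays. By (2), Fact 1 applies, so $\liminf\sum_jR_j(T)/\log T\ge C(\mu)$. Subtracting the upper bounds for the agents $j\ne i$ proves (3). ∎

#### 2) Proof of Theorem 2

Let $m^{(i)}_{k,t}$ be the mean of $q^{(i)}_{k,t}$, and put $\Phi_{k,t}(\theta)=\sum_i\log q^{(i)}_{k,t}(\theta)$. Bayes' rule multiplies a density of mean $m$ by $p_\theta(Y)/p_m(Y)$. By the AM–GM inequality, both pools dominate the unnormalized weighted geometric mean. Since the columns of $W$ sum to one,

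$$\Phi_{k,t+1}(\theta)-\Phi_{k,t}(\theta)\ge\sum_{i:A^{(i)}_t=k}\log\frac{p_\theta(Y^{(i)}_t)}{p_{m^{(i)}_{k,t}}(Y^{(i)}_t)}.\tag{5}$$

Given the past and the current actions, each summand has mean $d(\mu_k,m^{(i)}_{k,t})-d(\mu_k,\theta)$.

On a compact subinterval of $(0,1)$, consider the largest Lipschitz constant among the functions $\log q^{(i)}_{k,t}$. Each play of arm $k$ increases it by $O(1)$, and neither pool increases it. A density whose logarithm is $L$-Lipschitz on the interval is $O(1+L)$ there. Hence, uniformly on the interval and for $t\le T+1$,

$$\Phi_{k,t}(\theta)\le N\log(1+n_k(T))+O(1).\tag{6}$$

Fix $0<\epsilon<(1-\mu_1)/3$. Call a play of arm $k$ *inaccurate* if $|m^{(i)}_{k,t}-\mu_k|>\epsilon$. Sum (5) at $\theta=\mu_k$, and apply (6) with Pinsker's and Jensen's inequalities. The expected number of inaccurate plays of arm $k$ is then $O(1+\log(1+\mathbb E\,n_k(T)))$.

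We may assume that $\liminf R(T)/\log T$ is finite, and restrict $T$ to a sequence attaining it. The expected number of inaccurate plays is then $O(\log T)$ for arm 1 and $O(\log\log T)$ for each other arm. Arm 1 goes unplayed in $O(\log T)$ slots in expectation. Hence the expected number of slots with $m^{(i)}_{1,t}>\mu_1+\epsilon$ is $O(\log T)$.

In every other slot, Markov's inequality puts the sample of arm 1 below $\mu_1+2\epsilon$ with probability at least $\epsilon$. Fix $k\ge2$ and $I=[\mu_1+2\epsilon,\mu_1+3\epsilon]$. In such a slot, a suboptimal arm is played with probability at least $\epsilon\int_Iq^{(i)}_{k,t}$. Therefore

$$\mathbb E\sum_{t\le T}\sum_i\int_Iq^{(i)}_{k,t}=O(\log T).$$

Let $\tau$ be the first $t\le T$ with $\max_i\int_Iq^{(i)}_{k,t}\le T^{\epsilon-1}$, or $T+1$ if there is none. The last display gives $\mathsf P(\tau=T+1)\to0$. Let $\bar\Phi_t$ be the average of $\Phi_{k,t}$ over $I$. Jensen's inequality and (6) give

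$$\mathbb E\,\bar\Phi_\tau\le-N(1-\epsilon-o(1))\log T.\tag{7}$$

*Part (a).* By (5), $\mathbb E\,\bar\Phi_\tau\ge\bar\Phi_1-d(\mu_k,\mu_1+3\epsilon)\,\mathbb E\,n_k(T)$. Compare with (7), use $R(T)=\frac1N\sum_k\Delta_k\mathbb E\,n_k(T)$, and let $\epsilon\to0$.

*Part (b).* All agents hold the same density, of mean $m$. If $h$ agents play arm $k$, it is multiplied by $1+X$, where

$$X=\frac1N\sum_{j=1}^h\Big(\frac{p_\theta(Y_j)}{p_m(Y_j)}-1\Big).$$

At $(m,\theta)=(\mu_k,\mu_1)$ we have

$$\mathbb EX=0,\qquad\mathbb EX^2=\frac{h\Delta_k^2}{N^2\mu_k(1-\mu_k)},\qquad1+X\ge\frac{1-\mu_1}{1-\mu_k}.$$

Since $\log(1+X)\ge X-X^2/(1+X)$, we get $\mathbb E\log(1+X)\ge-h\gamma$ with $\gamma=\Delta_k^2/(N^2\mu_k(1-\mu_1))$. By continuity, the bound holds with $\gamma+\omega(\epsilon)$ for all $h\le N$, $|m-\mu_k|\le\epsilon$ and $\theta\in I$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$. Using (5) for the inaccurate plays,

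$$\mathbb E\,\bar\Phi_\tau\ge-N(\gamma+\omega(\epsilon))\,\mathbb E\,n_k(T)-O(\log\log T).$$

Comparing with (7) and letting $\epsilon\to0$ gives $\liminf\mathbb E\,n_k(T)/\log T\ge1/\gamma$ along the chosen sequence. Multiply by $\Delta_k/N$ and sum over $k$. ∎

### C. Proof of Main Lemmata

#### 1) Proof of Lemma 2

Fix $k,n,s$. All records in this proof belong to arm $k$. Define

$$f(y)=\frac{p_{s/n}(y)}{p_{\mu_k}(y)},\qquad\Gamma=\frac1{\min(\mu_k,1-\mu_k)}.$$

Then $0\le f\le\Gamma$, and $\mathbb Ef(Y)=1$ for a fresh reward $Y$ of arm $k$. Choose an integer $H$, and then $n_0$ by Lemma 1(e), such that

$$\frac{N\log(N+1)}{H}\le\delta,\qquad NDH^2\Gamma^H\kappa_{n_0}\le1.$$

Neither depends on $n$ or $s$. Since $d(s/n,\mu_k)\le\log\Gamma$, we may assume $n>n_0$.

Call a record, and the reward that created it, *tracked* if the record's length lies in $(n_0,n]$. Let $\Lambda(b)$ be the product of $f$ over the tracked rewards in the lineage of $b$. Let $U_t$ be the maximum of $\Lambda$ over the records held at the start of round $t$, so that $U_1=1$.

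A round is *active* if a tracked record is created in it. By (P1), there are at most $Nn$ active rounds. Put $\sigma_0=1$, and let $\sigma_j$ be the round after the $(jH)$-th active round, or $\infty$ if there is none. Every record created or held in rounds $[\sigma_j,\sigma_{j+1})$ satisfies $\Lambda\le\Gamma^HU_{\sigma_j}$.

**Claim.** On $\{\sigma_j<\infty\}$,
$$\mathbb E\big[U_{\sigma_{j+1}};\,\sigma_{j+1}<\infty\mid\mathcal F_{\sigma_j}\big]\le(N+1)U_{\sigma_j}.$$

The claim implies the lemma. Along the whole lineage of a record $(n,\cdot,s)$, the product of $f$ equals $e^{nd(s/n,\mu_k)}$. Such a record therefore has $\Lambda\ge\Gamma^{-n_0}e^{nd(s/n,\mu_k)}$. By Markov's inequality, it occurs with probability at most

$$\Gamma^{n_0+H}e^{-nd(s/n,\mu_k)}\sum_{0\le j\le Nn/H}(N+1)^j\le2\Gamma^{n_0+H}e^{\delta n-nd(s/n,\mu_k)}.$$

To prove the claim, write $\sigma=\sigma_j$ and $\sigma'=\sigma_{j+1}$, and condition on $\mathcal F_\sigma$. An *agreement* occurs when all agents start a round with the same record. A tracked reward drawn in round $\sigma$ or later is *pending* until the next agreement.

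We compare the algorithm with an auxiliary process started from the same state at $\sigma$. The auxiliary process differs in one respect: when sampling arm $k$, an agent treats the pending rewards in its record's lineage as zeros.

*Step 1: the auxiliary process satisfies $\mathbb E[U_{\sigma'};\sigma'<\infty]\le NU_\sigma$.*

Let $\mathcal A_t$ be its history before round $t$, with the values of the rewards still pending at the start of round $t$ removed. All sampling distributions in round $t$ are $\mathcal A_t$-measurable. By (P3), lineages and agreements are also determined without the pending values. By induction on $t$, the pending rewards are independent $\mathrm{Bernoulli}(\mu_k)$ variables given $\mathcal A_t$.

Consider the record of the last agreement in $[\sigma,t]$. Let $Z_t$ be the product of $f$ over the tracked rewards in its lineage that were drawn since $\sigma$. Set $Z_t=1$ if there has been no agreement. All records held after an agreement descend from the agreed one. Thus $Z$ changes only at agreements, where it is multiplied by a product of $f$ over pending rewards chosen independently of their values. Hence $Z$ is a nonnegative $(\mathcal A_t)$-martingale with $Z_\sigma=1$.

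Let $P^{(i)}_t$ be the product of $f$ over the pending rewards in the lineage of agent $i$'s record. Then $\mathbb E[P^{(i)}_t\mid\mathcal A_t]=1$. Splitting each lineage at $\sigma$ and at the last agreement gives

$$U_t\le U_\sigma Z_t\sum_{i=1}^NP^{(i)}_t .$$

Since $\sigma'$ is an $(\mathcal A_t)$-stopping time, optional stopping proves Step 1.

*Step 2: few rounds start with a pending reward.*

Work in the original process. Let $\zeta$ be the minimum of $\sigma'$ and the first round $t\ge\sigma$ that every agent starts with length at least $n$. From the latter round on, no round is active. Hence $\zeta=\sigma'$ whenever $\sigma'<\infty$.

Suppose round $t\in[\sigma,\zeta)$ starts with a pending reward, and let $u\ge\sigma$ be the last active round before $t$. We show that $t\le u+\phi_{u+1}$. Assume otherwise, and let $b$ be the record of highest rank at the start of round $u+1$. Its length exceeds $n_0$.

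- If its length is at least $n$, then (P2) gives $\zeta\le t$, a contradiction.
- If its length is less than $n$, recall that rounds $u+1,\dots,t-1$ are inactive. By induction over these rounds, every record created in them has length at most $n$, hence at most $n_0$, and $b$ keeps the highest rank. By (P1) and (P2), all agents start round $t$ with $b$. Then nothing is pending, a contradiction.

There are at most $H$ active rounds in $[\sigma,\zeta)$. The expected number of rounds in $[\sigma,\zeta)$ that start with a pending reward is therefore at most $HD$.

*Step 3: coupling.*

Give both processes the same graphs and rewards, and couple their samples maximally until they first differ. An agent's two sampling distributions can differ only if its lineage contains a pending reward. Its record then has length greater than $n_0$, and before $\zeta$ the two success counts differ by at most $H$. The distance between the distributions is thus at most $H\kappa_{n_0}$.

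By Step 2, the processes differ before $\zeta$ with probability at most $NDH^2\kappa_{n_0}$. On that event, use $U_{\sigma'}\le\Gamma^HU_\sigma$. Together with Step 1, the original process satisfies

$$\mathbb E[U_{\sigma'};\sigma'<\infty]\le\big(N+NDH^2\kappa_{n_0}\Gamma^H\big)U_\sigma\le(N+1)U_\sigma.\qquad∎$$

#### 2) Proof of Lemma 3

Choose $\mu_k<x<y<z<\mu_1$ with $d(x,y)>r$. Every play of arm $k$ from a record $(n,\cdot,s)$ has at least one of the following types.

*Type 1: $s>xn$.* By (P1), there are at most $N$ plays from each length. By (4), the expected total number of these plays is finite.

*Type 2: the sample of arm $k$ is at most $y$.* All of the agent's samples are then at most $y$. Given $\mathcal F_t$, let $v$ be the probability that its sample of arm 1 exceeds $y$. Let $g$ be the probability that all its other samples are at most $y$. A Type 2 play has probability at most $(1-v)g$, while a play of arm 1 has probability at least $vg$.

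Write $v_{n,s}=Q_{n,s}(\theta>y)$. Applying (P1) to arm 1, the expected total number of Type 2 plays is at most

$$N\sum_{n\ge0}\sum_{s=0}^n\mathsf P\big(\text{arm 1 has a record }(n,\cdot,s)\big)\,\frac{1-v_{n,s}}{v_{n,s}}.$$

If $s/n\ge z$, Lemma 1(a,b) bounds the summand by $c\,e^{2\delta n-nd(z,y)}$. If $s/n<z$, Lemmas 1(b) and 2 bound it by

$$c\exp\Big(2\delta n-n\big[d(s/n,\mu_1)-d^+(s/n,y)\big]\Big)\le c\,e^{2\delta n-nd(z,\mu_1)}.$$

The last inequality holds because $u\mapsto d(u,\mu_1)-d^+(u,y)$ decreases on $[0,\mu_1]$. For small $\delta$, the double sum is finite.

*Type 3: $s\le xn$ and the sample of arm $k$ exceeds $y$.* Given all earlier slots, an agent with a record of length $n$ makes such a play with probability at most $ce^{-rn}$, by Lemma 1(a). The expected number of these plays up to round $T$ from lengths $n\ge(\log T)/r$ is therefore at most $cN$.

It remains to count Type 3 plays that are not orderly. Let $\tau_n$ be the round in which the first record of length $n$ is created. If a play from length $n$ is not orderly, one of two conditions holds.

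- A record of length $n+1$ was created in an earlier slot. By (P2), the round lies in $[\tau_{n+1},\tau_{n+1}+\phi_{\tau_{n+1}})$.
- Some agent started the round with length less than $n$. By (P2), the round lies in $[\tau_n,\tau_n+\phi_{\tau_n})$.

Both conditions are determined before the slot's samples are drawn. The expected number of slots in which the agent has length $n$ and one of them holds is at most $2ND$. These plays therefore contribute at most $2ND\sum_nce^{-rn}<\infty$. ∎

#### 3) Proof of Lemma 4

We may use (2), whose proof needed only Lemma 3. All statements in Steps 1–3 hold almost surely.

*Step 1: for every agent and arm $l$, the record length tends to infinity and $s/n\to\mu_l$.*

By (4) and the Borel–Cantelli lemma, $s/n\to\mu_l$ whenever the length diverges. If the length stays bounded, the record is eventually constant. In either case, the conditional probability of a sample below $(1+\mu_1)/2$ stays bounded away from zero, by Lemma 1(a) or positivity of the density.

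A constant record also gives a fixed positive probability to samples above $(1+\mu_1)/2$. By the conditional Borel–Cantelli lemma, the agent would then play that arm infinitely often. This contradicts bounded length.

*Step 2: for large $t$, every record of arm 1 held at the start of round $t$ has $n\ge t/2$ and $|s/n-\mu_1|\le t^{-1/4}$.*

Let $S_t$ be the set of slots before round $t$ in which arm 1 is not played. By (2), Markov's inequality and Borel–Cantelli along $t=2^j$, we have $|S_t|\le\log^3t$ for all large $t$.

Condition on the graphs and labels. There are at most $(Nt)^{\log^3t}$ candidate sets $S_t$ of at most this size. By (P3), each candidate determines, for each agent, a fixed set of slots forming its lineage. That set has at least $t-1-\log^3t\ge t/2$ elements.

By Hoeffding's inequality, the average of the rewards $Y^{(j)}_{u,1}$ over such a set deviates from $\mu_1$ by more than $t^{-1/4}$ with probability at most $2e^{-\sqrt t}$. Since $\sum_tN(Nt)^{\log^3t}e^{-\sqrt t}<\infty$, Borel–Cantelli proves Step 2.

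*Step 3: the probability of playing arm $k$ is asymptotically a function of its record alone.*

Let $\rho^{(i)}_t=\mathsf P(A^{(i)}_t=k\mid\mathcal F_t)$, and let $Q$ be agent $i$'s sampling distribution for arm $k$ in round $t$. Put $u_t=2t^{-1/4}$ and $\epsilon_t=t^ce^{-\sqrt t}$. By Step 2 and Lemma 1(c), the sample of arm 1 lies within $u_t$ of $\mu_1$ with probability at least $1-\epsilon_t$. By Step 1 and Lemma 1(a), the samples of all suboptimal arms lie below $\mu_1$ with probability $1-o(1)$. Hence

$$(1-o(1))\,Q(\theta>\mu_1+u_t)\le\rho^{(i)}_t\le Q(\theta>\mu_1-u_t)+\epsilon_t .$$

The record of arm $k$ has length at most $|S_t|\le\log^3t$. By Lemma 1(d), both tails above equal $(1+o(1))Q(\theta>\mu_1)$. By Lemma 1(b), $Q(\theta>\mu_1)\ge e^{-O(\log^3t)}$, so $\epsilon_t$ is negligible in comparison. Thus

$$\frac{\rho^{(i)}_t}{Q(\theta>\mu_1)}\to1\qquad\text{and}\qquad\rho^{(i)}_t\to0.\tag{8}$$

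*Step 4: equal shares.*

Fix $\epsilon\in(0,1)$ and write $\rho_t=\min_j\rho^{(j)}_t$. Call round $t$ *$n$-balanced* if all agents start it with a record of arm $k$ of length $n$, and

$$\max_j\rho^{(j)}_t\le\min\{\epsilon,(1+\epsilon)\rho_t\}.$$

This event belongs to $\mathcal F_t$. In such a round, agent $i$ makes the orderly play from length $n$ with conditional probability at most $(1+\epsilon)\rho_t$. Some agent makes it with conditional probability at least

$$1-(1-\rho_t)^N\ge N\rho_t(1-\epsilon)^{N-1}.$$

That play occurs at most once, so summing over $t$ gives

$$\mathsf P(E^{(i)}_{k,n})\le\frac{1+\epsilon}{N(1-\epsilon)^{N-1}}+\mathsf P(B_n),$$

where $B_n$ is the event that it occurs in a round that is not $n$-balanced.

By Lemma 3, almost surely only finitely many plays of arm $k$ are not orderly. For all large $n$, there is therefore only one record of length $n$. All agents hold it at the start of the round of the orderly play from length $n$, and this round exceeds $n$. By (8), the round is $n$-balanced for all large $n$. Hence $\mathsf P(B_n)\to0$. Letting $\epsilon\to0$ finishes the proof. ∎

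### D. Proof of Lemma 1

Put $x=s/n$. The density of $Q_{n,s}$ is $q_{n,s}(\theta)=e^{-nd(x,\theta)}\pi_n(\theta)/Z$ with $Z\le1$. For both samplers, $|\log\pi_n|$ and $|(\log\pi_n)'|$ are $O(\log(n+2))$ on compact subsets of $(0,1)$.

*Parts (a) and (b).* Let $y\in[0,1)$, with $d^+(\cdot,0)=0$. Every point of $[0,1]$ has a neighborhood, and a nondegenerate compact interval $I\subset(y,1)$, such that $d(x,\theta)\le d^+(x,y)+\delta/2$ for $x$ in the neighborhood and $\theta\in I$. Finitely many neighborhoods cover $[0,1]$. Hence, uniformly in $x$,

$$\int_y^1e^{-nd(x,\theta)}\pi_n(\theta)\,d\theta\ge c^{-1}e^{-\delta n-nd^+(x,y)}.$$

Since $Z\le1$, this proves (b). Taking $y=0$ gives $Z\ge c^{-1}e^{-\delta n}$, which proves (a).

*Part (c).* For $x\in J$, integration over an interval of length of order $1/n$ around $x$ gives $Z\ge n^{-c}$. Now apply Pinsker's inequality.

*Part (d).* The function $\log q_{n,s}$ is $O(n+1)$-Lipschitz on a neighborhood of $J$. Integrating over an interval of length of order $1/(n+1)$ to the right of $u\in J$ gives $Q_{n,s}(\theta>u)\ge q_{n,s}(u)/(c(n+1))$. This bounds the derivative of $\log Q_{n,s}(\theta>u)$ as required.

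*Part (e).* Let $\xi=\log\frac\theta{1-\theta}$, and allow real $s\in[0,n]$. Then $\partial_sq_{n,s}=(\xi-\mathbb E_{n,s}\xi)\,q_{n,s}$, so

$$\mathrm{TV}(Q_{n,s},Q_{n,s+1})\le\tfrac12\sup_{s'\in[0,n]}\sqrt{\mathrm{Var}_{n,s'}\,\xi}.$$

For (S2), the variance is $\psi'(s+a_n)+\psi'(n-s+a_n)\le2\psi'(a_n)\to0$, where $\psi'$ is the trigamma function.

For (S1), the density of $\xi$ is proportional to $e^{-V}$ with $V''=1+n\theta(1-\theta)$. Fact 2 gives

$$\mathrm{Var}_{n,s}\,\xi\le\mathbb E_{n,s}\frac1{1+n\theta(1-\theta)}.$$

By the symmetry $\theta\leftrightarrow1-\theta$, it suffices to show that $\sup_sQ_{n,s}(\theta\le L/n)\to0$ for every fixed $L>0$. By the monotone likelihood ratio property, the supremum is attained at $s=0$. With $\Pi$ the prior distribution function,

$$Q_{n,0}(\theta\le L/n)\le\frac{\Pi(L/n)}{(1-2L/n)^n\,\Pi(2L/n)}.$$

The log-odds of $L/n$ and $2L/n$ tend to $-\infty$ and differ by at least $\log2$. The ratio of the corresponding Gaussian tails tends to zero, while $(1-2L/n)^n\to e^{-2L}$. ∎

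### E. Facts

**Fact 1 (Lai and Robbins [2]).** Suppose a possibly randomized single-agent policy has regret $o(m^a)$ after $m$ plays, for every $a>0$ and every Bernoulli instance with means in $(0,1)$ and a unique best arm. Then on every such instance its regret is at least $(C(\mu)-o(1))\log m$.

**Fact 2 (Brascamp and Lieb [18]).** If $\xi$ has a density proportional to $e^{-V}$ on $\mathbb R$, with $V\in C^2$ and $V''>0$, then $\mathrm{Var}\,\xi\le\mathbb E[1/V''(\xi)]$.
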